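# Conditional separable effects under unmeasured confounding with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional separable effects describe how a treatment affects an outcome that is truncated by death. Stensrud, Robins, Sarvet, Tchetgen Tchetgen and Young identified them by a g-formula, under a condition that generally fails when death and the outcome share an unmeasured cause. We replace this condition by a model with an unmeasured, time-varying state. The state may affect death, covariates and the outcome arbitrarily strongly, and it may respond to treatment. For any number of follow-up intervals, we give the exact identified set of the counterfactual outcome distribution through an explicit recursion. The recursion also decides whether the model is compatible with the data. The g-formula, a recent identification result for independent mechanisms, and the classical trimming bounds are special cases. If the state is forgotten faster than the two arms together lose patients, the bias of the g-formula has a nontrivial bound that does not depend on the length of follow-up. Both the bound and the threshold are sharp.

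## 1. Introduction

Trials in seriously ill patients often record an outcome that exists only for those who remain alive. Quality of life one year after the start of chemotherapy is a typical case. If treatment affects mortality, the survivors in the two arms are different people, and the difference between their outcomes need not be a causal effect.

Stensrud et al. [1], building on Robins and Richardson [2], addressed this problem by considering two modified treatments. One, $A_D$, carries the effect on death. The other, $A_Y$, has no effect on death. A conditional separable effect is the effect of $A_Y$ among those who survive under a fixed value of $A_D$. Theorem 1 of [1] identifies the required counterfactual means from an ordinary two-arm trial, allowing for time-varying covariates and censoring.

That theorem requires, in effect, that the common causes of death and the outcome are measured. An unrecorded infection that both endangers life and lowers its quality is enough to violate it. Later results recover point identification from proxies of the unmeasured cause [3], or from the assumption that treatment and the unmeasured cause lead to death through independent mechanisms [4]. Neither may be available in a given trial.

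Many unmeasured conditions, however, are transient. The selection produced by an early death then fades before the outcome is measured, so the timing of deaths is informative about the bias. This article determines exactly how informative it is.

Section 2 summarizes the contribution. Section 3 describes the data, and Section 4 reviews the g-formula. Section 5 gives the new conditions, and Section 6 gives the identified set and discusses related work. Section 7 concerns long follow-up, Section 8 is a numerical example, and Section 9 is a discussion. The theorems are stated formally and proved in the appendices.

## 2. Contribution of this work

Our main result, Theorem 1, extends [1, Theorem 1] to settings where its dismissible component condition for the outcome fails. Every law satisfying the remaining conditions belongs to our model for some values of its constants. For each choice of the constants, the theorem gives

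1. a necessary and sufficient condition for compatibility with the observed data;
2. the exact identified set of the counterfactual outcome distribution;
3. sharp bounds on its mean, in the form of a modified g-formula.

The main step is to show that a single unmeasured process is least favourable at all times, for all covariate histories and for all outcome distributions. This reduces an optimization over processes with arbitrary state spaces to a recursion on piecewise linear functions of one variable. Theorem 2 uses the recursion to find the exact threshold at which long follow-up destroys all information about the effect. To our knowledge, neither result has a counterpart in the literature on separable effects or principal stratum effects.

## 3. Observed data

Let $L_0$ be baseline covariates and $A\in\{0,1\}$ the assigned treatment. In interval $k=1,\dots,K+1$ we record a censoring indicator $C_k$, then an event indicator $D_k$, and then, if $k\le K$, covariates $L_k$. Follow-up stops at censoring or at the event, which we call death. Those who complete follow-up have an outcome $Y$ in a closed set $\mathcal Y\subseteq\mathbb R$.

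As in the identification formula of [1], the covariates are discrete and are partitioned as $L_k=(L_{A_D,k},L_{A_Y,k})$. Omitting empty blocks, write
$$
(V_1,\dots,V_N)=(D_1,L_{A_D,1},L_{A_Y,1},\dots,D_K,L_{A_D,K},L_{A_Y,K},D_{K+1}),
$$
and let $H_j=(L_0,V_1,\dots,V_j)$. A *history* is a value of $H_j$ that has positive probability and contains no death. Let $\mathcal H_j$ be the set of these values, and assume that $\mathcal H_N$ is nonempty.

Among uncensored individuals, let $f_a(v\mid h)$ be the probability of $V_j=v$ given $H_{j-1}=h$ and $A=a$. Let $P_h$ be the law of $Y$ given $H_N=h$ and $A=1$.

## 4. The g-formula and its condition on the outcome

Let $G$ be a hypothetical four-arm trial, without censoring, in which $A_Y$ and $A_D$ are randomized. Our target is
$$
\nu=\mathbb E\big(Y^{a_Y=1,a_D=0}\mid D_{K+1}^{a_Y=1,a_D=0}=0\big). \tag{1}
$$
The assumption that no causal path leads from $A_Y$ to any $D_k$ is called $A_Y$ partial isolation [1]. Under it, the conditional separable effect at $a_D=0$ is $\nu-\mathbb E(Y^{a=0}\mid D^{a=0}_{K+1}=0)$. The second term is identified by conditions 1 and 2 below. The effect at $a_D=1$ is handled by exchanging the treatment labels.

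We keep the following conditions from [1].

**1. Exchangeability and consistency.** Given $L_0$, treatment is independent of the counterfactual data under $A=a$ and no censoring. Given treatment and the measured past, censoring is independent of the future counterfactual data. Until censoring, the observed data equal the counterfactual data under the assigned treatment.

**2. Positivity.** Both treatments are possible at each value of $L_0$, all censoring hazards are below one, and every history has positive probability in both arms. (In [1] the last requirement is stated for histories ending in a survived interval. The versions differ only if death is certain after some covariate history.)

**3. Modified treatments.** Assigning $A_Y=A_D=a$ gives the same data as assigning $A=a$.

**4. Dismissible components for death and covariates.** In $G$, for every $h\in\mathcal H_{j-1}$,
$$
V_j\perp\!\!\!\perp A_Y\mid A_D,\,H_{j-1}=h\qquad\text{if $V_j$ is $D_k$ or $L_{A_D,k}$}, \tag{2}
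$$
$$
V_j\perp\!\!\!\perp A_D\mid A_Y,\,H_{j-1}=h\qquad\text{if $V_j$ is $L_{A_Y,k}$}. \tag{3}
$$
Suppose that $A_Y$ affects neither death nor the covariates. Then condition 4 holds with $L_{A_Y,k}$ empty, whatever unmeasured causes exist.

By conditions 1–3, arm $(a,a)$ of $G$ has the same conditional laws as the uncensored in arm $A=a$ [5]. Put $p(v\mid h)=f_1(v\mid h)$. Put $q(v\mid h)=f_0(v\mid h)$ in case (2), and $q(v\mid h)=f_1(v\mid h)$ in case (3). Induction on $j$, using conditions 2 and 4, shows that arm $(a_Y,a_D)=(1,0)$ has the same histories as the observed arms and has conditional probabilities $q$. Its survivors therefore have the covariate distribution
$$
w(h)\propto \Pr(L_0=h_0)\prod_{j=1}^N q(v_j\mid h_{j-1}),\qquad h=(h_0,v_1,\dots,v_N)\in\mathcal H_N, \tag{4}
$$
where $h_j$ denotes the initial part of $h$ up to $v_j$. If $R_h$ is the law of $Y$ given $H_N=h$ in arm $(1,0)$, then
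$$
\nu=\sum_{h\in\mathcal H_N}w(h)\int y\,R_h(dy). \tag{5}
$$

The remaining condition of [1] is that, in $G$,
$$
Y\perp\!\!\!\perp A_D\mid A_Y,\,H_N=h,\qquad h\in\mathcal H_N. \tag{6}
$$
It gives $R_h=P_h$, so that $\nu$ equals the g-formula
$$
\nu_g=\sum_{h\in\mathcal H_N}w(h)\int y\,P_h(dy). \tag{7}
$$
This is [1, Theorem 1]. We do not assume (6).

## 5. Identifiability conditions with an unmeasured state

Let $U_0,\dots,U_{N+1}$ be unmeasured variables with values in arbitrary standard Borel spaces. The variable $U_0$ precedes randomization, and the subsequent order is
$$
U_1,V_1,U_2,V_2,\dots,U_N,V_N,U_{N+1},Y .
$$
The next conditions concern only the two arms of $G$ with $A_Y=1$. From now on, a superscript $a$ on a law or kernel refers to the arm $A_Y=1$, $A_D=a$. Each condition is required of some version of the conditional laws involved.

**5. Dismissibility given the state.** For every $h\in\mathcal H_N$,
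$$
Y\perp\!\!\!\perp A_D\mid A_Y=1,\,U_{N+1},\,H_N=h. \tag{8}
$$
The dependence of $Y$ on the state is unrestricted.

**6. Memory.** For $0\le j\le N$ and $h\in\mathcal H_j$, let $M_h^a(\cdot\mid u)$ be the law of $U_{j+1}$ given $U_j=u$ and $H_j=h$. For specified $\rho_h,\epsilon_h\ge0$ with $\rho_h+\epsilon_h\le1$,
$$
\sup_B\big|M^0_h(B\mid u)-M^1_h(B\mid u')\big|\le\epsilon_h+\rho_h\,I(u\ne u')\quad\text{for all }u,u'. \tag{9}
$$
The constant $\epsilon_h$ limits the effect of $A_D$ on the next state. When $\epsilon_h=0$, the arms share one transition kernel and $\rho_h$ bounds its Dobrushin coefficient [6]. The value $\rho_h=0$ then means that the previous state is forgotten, while $\rho_h=1$ allows any persistence.

**7. Selection.** For $h'=(h,v)\in\mathcal H_j$, let $\kappa^a_{h'}(u)$ be the probability of $V_j=v$ given $U_j=u$ and $H_{j-1}=h$. The investigator labels each $V_j$ as *unconfounded* or *confounded*. For an unconfounded variable, $\kappa_{h'}^a$ is constant in $u$. For a confounded variable we require only
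$$
\alpha_{h'}\,\kappa^1_{h'}(u)\le\kappa^0_{h'}(u)\le\beta_{h'}\,\kappa^1_{h'}(u)\quad\text{for all }u. \tag{10}
$$
Here $0\le\alpha_{h'}\le\beta_{h'}\le\infty$, with $\alpha_{h'}<\infty$ and $\beta_{h'}>0$. The value $\beta_{h'}=\infty$ removes the upper restriction. The allowed labels are as follows.

- A death indicator may have either label, and any limits.
- A covariate $L_{A_D,k}$ is either unconfounded or confounded without restriction, that is, with $(\alpha,\beta)=(0,\infty)$.
- A covariate $L_{A_Y,k}$ is unconfounded.

For death, $(\alpha,\beta)=(0,\infty)$ assumes nothing. The choice $(0,1)$ says that $A_D=1$ raises the hazard in no state. The choice $\alpha=\beta$ gives the multiplicative survival model used in [4].

Condition (6) implies conditions 5–7, by taking constant states and labelling all variables unconfounded. At the other extreme, every law satisfies conditions 5–7 with $U_{N+1}=Y$, constant earlier states, and $(\rho_h,\epsilon_h)=(0,1)$ on $\mathcal H_N$.

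### 5.1. Example: infections during chemotherapy

Let $Y$ be quality of life, let $L_{A_D,k}$ indicate progression, and let the state record current infections. An infection may be nearly always fatal under one regimen and harmless under the other. It may also determine quality of life completely.

Suppose that in each month, with probability $1-\rho-\epsilon$, the state is drawn afresh from a law that depends only on the measured history. With probability $\rho$ it evolves from its current value in any way that does not involve $A_D$. With probability $\epsilon$ its evolution may also depend on $A_D$. Then (9) holds for the monthly transition. Between measurements made in the same month the state stays fixed, which corresponds to $(\rho_h,\epsilon_h)=(1,0)$.

## 6. The identified set

A *test* is a measurable function $\varphi$ with values in $[0,1]$, and $\pi\varphi$ denotes its mean under a law $\pi$. The *curve* of a pair of laws $(\pi^1,\pi^0)$ is its receiver operating characteristic, $x\mapsto\sup\{\pi^0\varphi:\pi^1\varphi\le x\}$. The pair is *below* a nondecreasing function $F$ if
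$$
\pi^0\varphi\le F(\pi^1\varphi)\quad\text{for every test }\varphi. \tag{11}
$$
Equal laws have the curve $\mathrm{id}(x)=x$. Mutually singular laws have the constant curve $1$.

Two operations track how different the state can be among comparable survivors in the two arms. The first corresponds to a transition. With $(\rho,\epsilon)=(\rho_h,\epsilon_h)$, define
$$
\mathcal M_hF(x)=\epsilon+\max\{\rho F(t)+c:\ 0\le t\le1,\ 0\le c\le1-\rho-\epsilon,\ \rho t+c\le x\}. \tag{12}
$$

The second corresponds to observing $V_j=v$ after history $h$. Let $h'=(h,v)$. If $V_j$ is unconfounded, put $\mathcal S_{h'}F=F$. Otherwise write $p=p(v\mid h)$, $q=q(v\mid h)$ and $(\alpha,\beta)=(\alpha_{h'},\beta_{h'})$. Let $\alpha_-=\min(\alpha,1)$ and $\alpha_+=\max(\alpha,1)$, and define $\beta_-,\beta_+$ likewise. With $z=1-\alpha_+p(1-x)$, put
$$
\mathcal S_{h'}F(x)=\frac1q\min\Big[\beta_-F\{\min(z,\beta_+px)\},\ \ q-\alpha_-\{1-F(z)\}\Big]. \tag{13}
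$$
When $\beta=\infty$ we read $\beta_+px$ as $\infty$, also at $x=0$. Operation (13) is applied only if
$$
\alpha_+p\le1\quad\text{and}\quad \alpha_-\{1-F(1-\alpha_+p)\}\le q\le\beta_-F\{\min(1,\beta_+p)\}. \tag{14}
$$
For $(\alpha,\beta)=(0,\infty)$, condition (14) always holds, and (13) is $\min\{1,F(1-p+px)/q\}$.

Define, forward in time,
$$
F_h=\mathcal M_h\,\mathrm{id}\quad(h\in\mathcal H_0),\qquad F_{h'}=\mathcal M_{h'}\mathcal S_{h'}F_h\quad(h'=(h,v)). \tag{15}
$$
Each $F_h$ depends only on the observed law and the specified labels and constants. It is concave and has at most $4N+3$ linear pieces.

Theorem 1 in Appendix A shows that the model is compatible with the observed law exactly when (14) never fails. In that case the identified set for the family $(R_h)$ consists of all families such that
$$
(P_h,R_h)\text{ is below }F_h\quad\text{for every }h\in\mathcal H_N. \tag{16}
$$
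For a bounded outcome, scaled so that $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$, the identified set for $\nu$ is $[\nu^-,\nu^+]$, where
$$
\nu^+=\sum_{h}w(h)\int_0^1F_h\{P_h(Y>y)\}\,dy,\qquad
\nu^-=1-\sum_{h}w(h)\int_0^1F_h\{P_h(Y<y)\}\,dy. \tag{17}
$$
Thus the weights of the g-formula are unchanged, and the tail probabilities of the outcome are passed through $F_h$. When the blocks $L_{A_Y,k}$ are empty, the set remains sharp if we also assume $A_Y$ partial isolation and independent structural errors.

### 6.1. When the g-formula is exact

If $F_h=\mathrm{id}$, applying (16) to $\varphi$ and $1-\varphi$ gives $R_h=P_h$. By concavity, any other curve exceeds $\mathrm{id}$ throughout $(0,1)$. Hence, for a bounded outcome with nondegenerate laws $P_h$, the mean $\nu$ is point identified if and only if $F_h=\mathrm{id}$ for all $h\in\mathcal H_N$. It then equals $\nu_g$.

Suppose that all $\epsilon_h$ are zero, so that $\mathcal M_h\,\mathrm{id}=\mathrm{id}$. The following three cases can be combined.

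- If all variables are unconfounded, every curve is $\mathrm{id}$. This recovers [1, Theorem 1] for any integrable outcome.
- If a death indicator has $\alpha=\beta$ and the incoming curve is $\mathrm{id}$, then (14) forces $\beta=q/p$ and (13) returns $\mathrm{id}$. With $K=0$ and no covariates, this gives the identification formula of [4, Proposition 1].
- If $\rho_h=0$, then (12) returns $\mathrm{id}$ regardless of earlier confounding. Only later steps matter.

### 6.2. Related works on unmeasured confounding

Malinsky, Shpitser and Richardson [7] characterize graphically when conditional path-specific effects are point identified. For conditional separable effects, the closest results are those of Park, Stensrud and Tchetgen Tchetgen [3], which require proxies, and Piccininni and Stensrud [4], which concern a single event indicator and also allow a measured covariate. The longitudinal separable effects of Zhao, Stensrud and Wang [8] retain a condition of the form (6).

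In mediation analysis, bounds under unmeasured mediator–outcome confounding appear in [9, 10]. Levis and Bonvini [11] bound separable effects under a different violation, in which both components affect one measured covariate. For one step starting from $\mathrm{id}$, (10) resembles the marginal sensitivity model, whose sharp bounds are due to Dorn and Guo [12]. Tan [13] studies longitudinal versions of that model for confounded treatment decisions. Confounders without memory have been considered in policy evaluation [14]. Yang and Ding [15] use survival times, under different assumptions, to study principal stratum effects.

Several tools in our proofs are borrowed. The comparison of pairs of laws through their curves is due to Blackwell [16]. Extremal pairs, including states that reveal which law generated them, are used in differential privacy [17, 18], as is contraction by mixing kernels [19]. Erasure kernels are standard in the study of contraction [20], and selection from one tail is the trimming argument of [21]. What we add is the exact update (13) for an arbitrary incoming curve, its simultaneous attainment over covariate values, and the resulting identified set for the whole longitudinal model.

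### 6.3. Sharp bounds for principal stratum effects

Suppose that there are only baseline covariates, that all $\epsilon_h$ are zero, and that each death indicator has $(\alpha,\beta)=(0,1)$. Assume monotonicity, $D_k^{a=1}\le D_k^{a=0}$. Assume also full isolation, meaning that $A_Y$ partial isolation holds and every causal path from $A_D$ to $Y$ passes through a death indicator. The survivor average causal effect then equals the conditional separable effect at $a_D=0$ [1, Section 8.2].

In this setting, the models constructed in Appendix A satisfy both assumptions. The component $A_D$ enters only the equations for death. An individual survives an interval when a uniform error falls below $\kappa^{A_D}(U_j)$. Since $\kappa^0\le\kappa^1$, anyone who survives under $a_D=0$ also survives under $a_D=1$, with the same states.

Subtracting the identified control mean from (17) therefore gives sharp bounds on the survivor average causal effect. If all $\rho_h=1$, the recursion gives $F_h(x)=\min(1,S_1x/S_0)$, where $S_a$ is the probability of surviving follow-up in arm $a$ given $L_0$. These are the trimming bounds of Zhang and Rubin [22] and Lee [23]. Smaller values of $\rho_h$ give their sharp refinement under limited memory.

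## 7. Long follow-up

Consider the following setting. The outcome is scaled as in (17), the covariates are unconfounded, deaths are confounded without restriction, and all $\epsilon_h$ are zero. Let $\rho_h=\rho$ just after each of $D_1,\dots,D_K$, and let $\rho_h=1$ elsewhere. In particular, no forgetting is assumed between the last death indicator and the outcome.

The timing of deaths now matters. Suppose that half of the patients die in each arm and covariate stratum. If they all die in the last interval, then $F_h\equiv1$ and nothing is learned about $\nu$. If they all die in the first interval, then $F_h(x)=\min(1,x+\rho^K)$, so that $|\nu-\nu_g|\le\rho^K$.

More generally, suppose that the observed hazards of death in arm $a$ are at most $\lambda_a\in(0,1)$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the larger and smaller of $\lambda_0,\lambda_1$. Theorem 2 in Appendix C shows that if $\rho+\lambda_0+\lambda_1<1$, then
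$$
|\nu-\nu_g|\le\frac{\lambda_{\max}}{1-\rho-\lambda_{\min}}\left\{1-\Big(\frac{\rho}{1-\lambda_{\min}}\Big)^{K+1}\right\}. \tag{18}
$$
The bound is attained. It stays below a constant smaller than one for all $K$, even if the proportion of survivors tends to zero. If the hazards equal $\lambda_a$ and $\rho+\lambda_0+\lambda_1>1$, the identified set is instead all of $[0,1]$ for large $K$.

The leading factor in (18) is also unchanged when the time grid is refined. With interval length $\Delta$, hazards $\lambda_a=\mu_a\Delta$ and $\rho=1-\gamma\Delta$, it equals $\mu_{\max}/(\gamma-\mu_{\min})$.

## 8. Numerical example: the Southwest Oncology Group trial

In the prostate cancer trial analysed in [1], one-year survival was 0.79 in one arm and 0.72 in the other. For illustration, suppose that the twelve monthly hazards are constant over time and covariates. They are then 0.0195 and 0.0270. In the setting of Section 7, the largest possible bias of the g-formula, as a fraction of the range of the outcome, is as follows.

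| Monthly memory $\rho$ | 0 | 0.5 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Largest bias | 0.028 | 0.056 | 0.137 | 0.215 | 0.354 |

The first four entries come from (18). The last is the maximum of $F_h(x)-x$, where $F_h(x)=\min\{1,(1-S_1+S_1x)/S_0\}$ solves the recursion for $\rho=1$. A monthly memory of one half thus reduces the worst case about sixfold, with no limit on the strength of confounding. This calculation uses only the two published survival proportions and ignores sampling error.

## 9. Discussion

We have characterized what a two-arm trial reveals about conditional separable effects when the common causes of death and the outcome are not all measured. The conditions can be falsified. The inequalities (14) involve only the current trial, and (16) involves only measured variables in a future four-arm trial.

The results have limits. A permanent unmeasured trait requires $\rho_h+\epsilon_h=1$, so the memory condition does not help against it. A confounded covariate value with $p+q\le1$ resets the curve to $1$, and only later forgetting can improve it when deaths are unrestricted. We have not treated confounded covariates of type $L_{A_Y,k}$, and we have not developed confidence intervals for (17).

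## References

1. M. J. Stensrud, J. M. Robins, A. Sarvet, E. J. Tchetgen Tchetgen and J. G. Young. Conditional separable effects. *J. Amer. Statist. Assoc.* 118:2671–2683, 2023. Numbering follows arXiv:2006.15681.
2. J. M. Robins and T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 103–158, 2010.
3. C. Park, M. J. Stensrud and E. J. Tchetgen Tchetgen. Proximal causal inference for conditional separable effects. arXiv:2402.11020, 2024.
4. M. Piccininni and M. J. Stensrud. Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837, 2026.
5. J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7:1393–1512, 1986.
6. R. L. Dobrushin. Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.* 1:65–80, 1956.
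7. D. Malinsky, I. Shpitser and T. S. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*, 2019.
8. R. Zhao, M. J. Stensrud and L. Wang. Causal inference for all: marginal estimands for outcomes truncated by death. arXiv:2607.00222, 2026.
9. P. Ding and T. J. VanderWeele. Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* 103:483–490, 2016.
10. Partial identification for binary causal mediation effects. arXiv:2512.11549, 2025.
11. A. W. Levis and M. Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.
12. J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118, 2023.
13. Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.
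14. D. Bruns-Smith. Model-free and model-based policy evaluation when causality is uncertain. *ICML*, 2021.
15. F. Yang and P. Ding. Using survival information in truncation by death problems without the monotonicity assumption. *Biometrics* 74, 2018.
16. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24:265–272, 1953.
17. P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
18. J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84:3–37, 2022.
19. B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.
20. M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. arXiv:1411.3575, 2014.
21. J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica* 63:281–302, 1995.
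22. J. L. Zhang and D. B. Rubin. Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *J. Educ. Behav. Stat.* 28:353–368, 2003.
23. D. S. Lee. Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Rev. Econ. Stud.* 76:1071–1102, 2009.

## Appendix A. Proof of the identification result

Fix an observed law satisfying condition 2, and fix the labels and constants in conditions 6 and 7. Call a causal model *admissible* if it generates this law and satisfies conditions 1–7.

**Theorem 1.** *An admissible model exists if and only if (14) holds at every confounded step of the recursion (15). In that case:*

*(i) A family $(R_h)_{h\in\mathcal H_N}$ of laws on $\mathcal Y$ arises from an admissible model if and only if it satisfies (16).*

*(ii) If $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$, the values of $\nu$ over admissible models form the interval $[\nu^-,\nu^+]$ given by (17).*

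*(iii) All these families and values are attained by structural equation models with independent errors that differ only in the equation for $Y$. These models can be taken to satisfy $A_Y$ partial isolation if neither the constants nor the observed conditional laws of $D_k$ and $L_{A_D,k}$ depend on the $L_{A_Y}$ entries of the history.*

The proof uses Lemmas 1–3 and the ordered step pairs of Appendix B. It also uses Blackwell's theorem for pairs of laws [16, Theorem 10], in the form given in [18]. For laws on Borel subsets of $\mathbb R$, a Markov kernel $T$ with $\pi^1T=P$ and $\pi^0T=R$ exists if and only if $(P,R)$ is below the curve of $(\pi^1,\pi^0)$.

*Proof.* The function $\mathrm{id}$ is the curve of two uniform laws. By Lemma 2, as long as (14) holds, every function produced by (15) is the curve of a step pair.

*Necessity.* Take an admissible model. For $h\in\mathcal H_j$, let $\pi_h^a$ be the law of $U_{j+1}$ given $H_j=h$ in arm $(1,a)$. We show by induction that $(\pi^1_h,\pi^0_h)$ is below $F_h$.

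The law of $U_0$ given $L_0$ is the same in both arms. Lemma 1(a) therefore gives the claim for $j=0$.

Suppose that the claim holds for $h\in\mathcal H_{j-1}$, and let $h'=(h,v)\in\mathcal H_j$. By Section 4,
$$
\pi_h^1\kappa^1_{h'}=p(v\mid h)>0,\qquad \pi_h^0\kappa^0_{h'}=q(v\mid h)>0 .
$$
By Bayes' rule, the law of $U_j$ given $H_j=h'$ is proportional to $\kappa^a_{h'}(u)\,\pi^a_h(du)$. If $V_j$ is unconfounded, this law is $\pi_h^a$. If $V_j$ is confounded, Lemma 1(b) shows that (14) holds and that the new pair is below $\mathcal S_{h'}F_h$. In either case, Lemma 1(a) gives the claim for $h'$.

By (8), the conditional mean of a test of $Y$ given $U_{N+1}$ and $H_N=h$ is the same test of $U_{N+1}$ in both arms. Hence (16) holds. Applying it to $I(Y>y)$ and $I(Y<y)$, integrating over $y$ and using (5), we get $\nu^-\le\nu\le\nu^+$ in the setting of (ii).

*Construction of the states and histories.* Suppose that (14) never fails. Every draw below uses its own independent uniform error. Draw $L_0$ from its observed law, and draw $U_0$ uniformly on $[0,1)$.

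After each history, draw the next state from the kernel $M^{A_D}$ of Lemma 2(a). Relabel the states, by the same bijection in all arms, so that the resulting step pair is ordered. Given $H_{j-1}=h$, draw $V_j$ as follows.

- If $V_j$ is $L_{A_Y,k}$, use $f_{A_Y}(\cdot\mid h)$.
- If $V_j$ is any other unconfounded variable, use $f_{A_D}(\cdot\mid h)$.
- If $V_j$ is a confounded death indicator, let the individual survive when the error is below $\kappa^{A_D}(U_j)$, with $\kappa^a$ from Lemma 2(b). If survival has probability zero in one observed arm, it has probability zero in both, and we take $\kappa^a=0$.
- If $V_j$ is a confounded covariate, use the probabilities $\kappa^{A_D}_v(U_j)$ from Lemma 3.

After a death, the later death indicators equal one and all other variables take fixed values.

The only factors that involve $A_Y$ are constant in the state, so they cancel in Bayes' rule. Induction using Lemmas 2 and 3 then shows that, in each of the four arms, the law of $U_{j+1}$ given $H_j=h$ is the member $\pi_h^{a_D}$ of an ordered step pair with curve $F_h$. The same induction shows that the conditional law of $V_j$ given $H_{j-1}$ is $f_{a_D}$ in case (2) and $f_{a_Y}$ in case (3). Thus conditions 4, 6 and 7 hold.

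*Construction of the outcome.* Under $A_Y=0$, draw $Y$ from its observed conditional law given $H_N$ in arm $A=0$. Let $(R_h)$ satisfy (16). Blackwell's theorem gives kernels $T_h$ with $\pi^1_hT_h=P_h$ and $\pi^0_hT_h=R_h$. Under $A_Y=1$, draw $Y$ from $T_h(\cdot\mid U_{N+1})$. Then condition 5 holds, and arm $(1,0)$ has outcome laws $R_h$.

For the two-arm trial, draw $A$ from its observed law given $L_0$ and set $A_Y=A_D=A$. Draw censoring from its observed hazards given $A$ and the measured past, and let it only conceal later values. Conditions 1–3 hold, and every conditional factor of the observed law is reproduced. The model is therefore admissible, which proves (i). It also proves existence, because $R_h=P_h$ always satisfies (16).

*Attainment of the bounds.* Fix $h\in\mathcal H_N$ and let $X=\pi_h^1[0,U_{N+1})$. Under $\pi_h^1$, the variable $X$ is uniform. Under $\pi^0_h$, it has distribution function $F_h$ by (19) below, and so has no atom except possibly at zero.

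Define $g(0)=1$ and $g(x)=\inf\{y\in[0,1]:P_h(Y>y)\le x\}$ for $x>0$. This function takes values in $\mathcal Y$. Under $A_Y=1$, set $Y=g(X)$. For $0\le y<1$,
$$
\{g(X)>y\}=\{X=0\}\cup\{X<P_h(Y>y)\}.
$$
This event has probability $P_h(Y>y)$ under $\pi_h^1$ and $F_h\{P_h(Y>y)\}$ under $\pi_h^0$. Making this choice for every $h$ attains $\nu^+$. The same construction for $1-Y$ attains $\nu^-$. Choosing between the two equations with an independent coin attains every intermediate value. This proves (ii).

Finally, the equations for the states, for $D_k$ and for $L_{A_D,k}$ were built only from the constants and the observed conditional laws of $D_k$ and $L_{A_D,k}$. Under the hypothesis in (iii), we can make identical choices for histories that differ only in their $L_{A_Y}$ entries. None of these equations then involves $A_Y$ or any $L_{A_Y,k}$, so no path leads from $A_Y$ to death. ∎

## Appendix B. Exact updates of the curve

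A *step pair* is a pair of laws on a bounded interval whose densities are constant on each of finitely many half-open intervals. It is *ordered* if the interval is $[0,1)$ and the density ratio $d\pi^0/d\pi^1\in[0,\infty]$ is nonincreasing on the set where the densities do not both vanish. Rescaling and permuting the intervals makes any step pair ordered. This relabelling is a bijection of states, so it changes neither the curve nor (9).

For an ordered step pair with curve $F$, put $\Pi^a(t)=\pi^a[0,t)$ for $0\le t\le1$. The Neyman–Pearson lemma gives
$$
F(x)=\max\{\Pi^0(t):\Pi^1(t)=x\},\qquad F\{\Pi^1(t)\}=\Pi^0(t)\ \text{ if }\Pi^1(t)>0. \tag{19}
$$
Thus $F$ is continuous, nondecreasing, concave and piecewise linear, with $F\ge\mathrm{id}$ and $F(1)=1$.

Given tests $\kappa^1,\kappa^0$ with $\pi^1\kappa^1=p>0$ and $\pi^0\kappa^0=q>0$, the *selected pair* consists of the laws $\kappa^1(u)\pi^1(du)/p$ and $\kappa^0(u)\pi^0(du)/q$. We omit history subscripts. Note that $\alpha_-\alpha_+=\alpha$ and $\beta_-\beta_+=\beta$.

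**Lemma 1.** *Let $F$ be the curve of a step pair, and let $(\pi^1,\pi^0)$ be any pair below $F$.*

*(a) If $M^1,M^0$ satisfy (9), then $(\pi^1M^1,\pi^0M^0)$ is below $\mathcal MF$.*

*(b) If tests $\kappa^1,\kappa^0$ satisfy (10) and have means $p,q>0$ as above, then (14) holds and the selected pair is below $\mathcal SF$.*

*Proof.* (a) Fix a test $\varphi$. Put $\psi^a(u)=\int\varphi\,dM^a(\cdot\mid u)$ and $m=\inf_u\psi^1(u)$. By (9),
$$
\psi^0\le\min(1,\ \epsilon+\psi^1,\ \epsilon+\rho+m).
$$
Let $c=\min(m,1-\rho-\epsilon)$. Define a test $\chi$ by $\rho\chi=\min(\rho,\psi^1-c)$, with $\chi=0$ if $\rho=0$. The right side of the display equals $\epsilon+c+\rho\chi$, and $\psi^1\ge c+\rho\chi$. With $t=\pi^1\chi$, it follows that
$$
\rho t+c\le\pi^1\psi^1,\qquad \pi^0\psi^0\le\epsilon+c+\rho F(t)\le\mathcal MF(\pi^1\psi^1).
$$

(b) By (10), both $\eta^1=\alpha_+\kappa^1$ and $\eta^0=\kappa^0/\beta_-$ are tests. In particular, $\alpha_+p\le1$. Also $\kappa^0\ge\alpha_-\eta^1$, and $\eta^0\le\beta_+\kappa^1$ when $\beta<\infty$.

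Fix a test $\varphi$, and let $x$ and $y$ be its means under the two selected laws. The test $\zeta=1-\eta^1(1-\varphi)$ satisfies $\pi^1\zeta=z$ and $\zeta\ge\varphi\ge\eta^0\varphi$. Hence $\pi^1(\eta^0\varphi)\le\min(z,\beta_+px)$, and
$$
qy=\beta_-\pi^0(\eta^0\varphi)\le\beta_-F\{\min(z,\beta_+px)\}.
$$
Moreover,
$$
q-qy=\pi^0\{\kappa^0(1-\varphi)\}\ge\alpha_-(1-\pi^0\zeta)\ge\alpha_-\{1-F(z)\}.
$$
Taking $\varphi=1$ in the first inequality and $\varphi=0$ in the second gives (14). For general $\varphi$, the two inequalities give $y\le\mathcal SF(x)$. ∎

**Lemma 2.** *Let $(\pi^1,\pi^0)$ be an ordered step pair with curve $F$.*

*(a) There are kernels satisfying (9) that map it to a step pair with curve $\mathcal MF$.*

*(b) If $p,q>0$ satisfy (14), there are step functions $\kappa^1,\kappa^0$ with values in $[0,1]$ that satisfy (10), have means $p,q$, and give a selected pair with curve $\mathcal SF$.*

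*Proof.* The functions $\mathcal MF$ and $\mathcal SF$ are nondecreasing. By Lemma 1, it is enough to construct pairs whose curves are at least as large.

(a) Under $M^a$, the state stays at $u$ with probability $\rho$. It is drawn uniformly on $[1,2)$ with probability $1-\rho-\epsilon$, and uniformly on $[2+a,3+a)$ with probability $\epsilon$. These kernels satisfy (9) and produce a step pair.

Let $(t,c)$ be feasible in (12). On $[0,1)$, use a test with means $t$ and $F(t)$. Extend it by $c/(1-\rho-\epsilon)$ on $[1,2)$, with $0/0=0$, by one on $[2,3)$, and by zero on $[3,4)$. Its means under the new laws are $\rho t+c\le x$ and $\epsilon+\rho F(t)+c$, as required.

(b) For real $s,t$, and with $1/\infty=0$, define
$$
\kappa^1(u)=\max\Big\{\frac{I(u<s)}{\beta_+},\frac{I(u\ge t)}{\alpha_+}\Big\},\qquad
\kappa^0(u)=\max\{\beta_-I(u<s),\ \alpha_-I(u\ge t)\}. \tag{20}
$$
At each $u$, either both functions vanish or $\kappa^0/\kappa^1$ is one of $\alpha$, $\beta$ and $\alpha_+\beta_-$. The last value lies between the first two, so (10) holds.

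We first choose $s,t$ to obtain the means $p$ and $q$. Both means are continuous in $(s,t)$. Let
$$
\Lambda=\{(s,t):0\le s+t\le2,\ |s-t|\le2,\ \pi^1\kappa^1=p\}.
$$
Fix $s+t\in[0,2]$ and let $s-t$ increase from $-2$ to $2$. Then $\pi^1\kappa^1$ is nondecreasing and moves from $0$ to $1/\alpha_+\ge p$. Hence the map $(s,t)\mapsto s+t$ sends the compact set $\Lambda$ onto $[0,2]$, and its fibres are intervals. It follows that $\Lambda$ is connected: a partition of $\Lambda$ into two nonempty compact sets could split no fibre, and would induce such a partition of $[0,2]$.

Both limits on $q$ in (14) are values of $\pi^0\kappa^0$ on $\Lambda$, by (19):

- For the lower limit, take $s=0$ and the largest $t\in[0,1]$ with $\Pi^1(t)=1-\alpha_+p$.
- For the upper limit when $\beta_+p\le1$, take $t=1$ and $s$ with $\Pi^1(s)=\beta_+p$.
- For the upper limit when $\beta_+p>1$, take $s=1$, so that $\pi^0\kappa^0=\beta_-$. As $t$ moves from $1$ to $0$, $\pi^1\kappa^1$ moves from $1/\beta_+<p$ to $1/\alpha_+\ge p$, so it equals $p$ for some $t$.

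By connectedness, some $(s,t)\in\Lambda$ has $\pi^0\kappa^0=q$.

Now take any $(s,t)$ giving the means $p$ and $q$, and fix $x\in(0,1]$. Let $r$ be the smallest number with $\int_{[0,r)}\kappa^1d\pi^1=px$, and put $qy=\int_{[0,r)}\kappa^0d\pi^0$. Since $\Pi^1(r)>0$, we have $\Pi^0(r)=F\{\Pi^1(r)\}$. Minimality of $r$ excludes $s<r\le t$, because $\kappa^1$ would then vanish just to the left of $r$. Three cases remain.

- If $r\le\min(s,t)$, then $(\kappa^1,\kappa^0)=(1/\beta_+,\beta_-)$ on $[0,r)$. So $\beta<\infty$, $\Pi^1(r)=\beta_+px$ and $qy=\beta_-F(\beta_+px)$.
- If $t<r\le s$, then $\kappa^1=1/\alpha_+$ on $[r,1)$ and $\kappa^0=\beta_-$ on $[0,r)$. So $\Pi^1(r)=z$ and $qy=\beta_-F(z)$.
- If $r>\max(s,t)$, then $(\kappa^1,\kappa^0)=(1/\alpha_+,\alpha_-)$ on $[r,1)$. So $\Pi^1(r)=z$ and $qy=q-\alpha_-\{1-F(z)\}$.

In each case, the test $I(u<r)$ has means $x$ and $y\ge\mathcal SF(x)$ under the selected pair. The curve of that pair therefore equals $\mathcal SF$ on $(0,1]$. Both functions are continuous, so they also agree at zero. ∎

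Construction (a) introduces at most two new slopes, $1$ and $0$. Construction (b) cuts the ordered pair at two points and rescales the parts. Each operation therefore adds at most two linear pieces, which gives the count $4N+3$ in Section 6.

For death, only the selected pair among survivors matters. For a covariate, the bound must be attained at all of its values at once.

**Lemma 3.** *Let $(\pi^1,\pi^0)$ be an ordered step pair with curve $F$. Let $p(\cdot)$ and $q(\cdot)$ be probability mass functions with the same countable support. There are nonnegative step functions $\kappa_v^a$, with $\sum_v\kappa_v^a=1$, such that for every $v$ in the support, $\pi^1\kappa^1_v=p(v)$, $\pi^0\kappa^0_v=q(v)$, and the selected pair has curve*
$$
\min\big[1,\ F\{1-p(v)+p(v)x\}/q(v)\big]. \tag{21}
$$

*Proof.* If $\kappa^1_v\kappa^0_v=0$, the selected laws are mutually singular and have curve $1$. Lemma 1(b) then forces (21) to equal $1$ as well. So such a value $v$ satisfies the claim whenever the two means are correct.

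Suppose first that $p(v)+q(v)\le1$ for all $v$. We use a standard cyclic shift. Number the values $1,2,\dots$, and let $\sigma_v$ and $\tau_v$ be the cumulative sums of $p$ and $q$, with $\sigma_0=\tau_0=0$. For all $v,v'$,
$$
(\sigma_v-\tau_{v-1})+(\tau_{v'}-\sigma_{v'-1})\le1 .
$$
For $v=v'$ this is the hypothesis. For $v>v'$ it follows from $\tau_{v'}\le\tau_{v-1}$, and for $v<v'$ from $\sigma_v\le\sigma_{v'-1}$.

With $c=\sup_v(\sigma_v-\tau_{v-1})$, we obtain $\sigma_v\le c+\tau_{v-1}$ and $c+\tau_v\le1+\sigma_{v-1}$. The arcs $[\sigma_{v-1},\sigma_v)$ and $[c+\tau_{v-1},c+\tau_v)$ are thus disjoint modulo one. Partition $[0,1)$ into finitely many intervals on which both densities are constant, and let $\xi(u)\in[0,1)$ be the relative position of $u$ in its interval. This variable is uniform under both laws. Take $\kappa_v^1$ and $\kappa_v^0$ to be the indicators that $\xi(u)$ lies in the first and the second arc, respectively. They have the required means and sums, and their product is zero.

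Suppose next that $p+q>1$, where $p=p(v^*)$ and $q=q(v^*)$ for some $v^*$. If $v^*$ is the only value, take $\kappa^a_{v^*}=1$. Otherwise $0<1-p<q<1$. It suffices to find finite unions of intervals $E^1,E^0$ that cover $[0,1)$, satisfy $\pi^1(E^1)=p$ and $\pi^0(E^0)=q$, and have indicators that attain (21) at $v^*$. Indeed, we can then put $\kappa^a_{v^*}=I_{E^a}$ and, for $v\ne v^*$,
$$
\kappa^1_v=\frac{p(v)}{1-p}(1-I_{E^1}),\qquad \kappa^0_v=\frac{q(v)}{1-q}(1-I_{E^0}).
$$
These functions have the required means and sums, and their product is zero.

Choose $t$ with $\Pi^1(t)=1-p$. If $\Pi^0(t)\le q$, choose $s\ge t$ with $\Pi^0(s)=q$, and let $E^1=[t,1)$ and $E^0=[0,s)$. Their indicators are (20) with $(\alpha,\beta)=(0,\infty)$. They attain (21) by the proof of Lemma 2(b).

If $\Pi^0(t)>q$, some convex combination $\varphi$ of $I(u<t)$ and the constant $1-p$ has $\pi^1\varphi=1-p$ and $\pi^0\varphi=q$. Partition $[0,1)$ into finitely many intervals on which $\varphi$ and both densities are constant. From each, take a subinterval whose relative length is the value of $\varphi$ there. Let $E^0$ be the union of these subintervals and $E^1$ its complement. The two sets have the required probabilities and are disjoint, so (21) is attained at $v^*$. ∎

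## Appendix C. Proof of the result on long follow-up

**Theorem 2.** *Consider the setting of Section 7, with $\lambda_0,\lambda_1\in(0,1)$.*

*(i) If the observed hazards in arm $a$ are at most $\lambda_a$ and $\rho+\lambda_0+\lambda_1<1$, then every admissible model satisfies (18). If the hazards equal $\lambda_a$, there are an observed law of a binary outcome and an admissible model for which (18) is an equality.*

*(ii) If the hazards equal $\lambda_a$ and $\rho+\lambda_0+\lambda_1>1$, then $[\nu^-,\nu^+]=[0,1]$ for all sufficiently large $K$, whatever the observed law of the outcome.*

*Proof.* For a curve $F$, let $\delta(F)=\max_x\{F(x)-x\}$. By (17),
$$
|\nu-\nu_g|\le\sum_hw(h)\,\delta(F_h).
$$
Fix $h\in\mathcal H_N$. Let $\Phi_k$ be the curve just after the selection on $D_k$, and let $\Phi_0=\mathrm{id}$. Unconfounded covariates and transitions with $\rho_h=1$ leave a curve unchanged. Writing $\mathcal M$ for (12) with constants $(\rho,0)$, and using $\mathcal M\,\mathrm{id}=\mathrm{id}$, we have $F_h=\Phi_{K+1}$ and
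$$
\Phi_{k+1}(x)=\min\{1,\ \mathcal M\Phi_k(1-p+px)/q\}, \tag{22}
$$
where $1-p$ and $1-q$ are the current hazards in arms $1$ and $0$. Define
$$
d_0=0,\qquad d_{k+1}=\min\Big(1,\ \frac{\rho d_k+\lambda_{\max}}{1-\lambda_{\min}}\Big).
$$

*Upper bound.* Suppose that $\delta(\Phi_k)\le d_k$. By (12), $\mathcal M\Phi_k(x)\le x+\rho d_k$. Hence $y=\Phi_{k+1}(x)$ satisfies $y\le1$ and $qy\le1-p+px+\rho d_k$. If $p\le q$, this gives $q(y-x)\le1-p+\rho d_k$. If $p>q$, it gives
$$
p(y-x)\le(p-q)y+1-p+\rho d_k\le1-q+\rho d_k .
$$
In both cases $y-x\le\{1-\min(p,q)+\rho d_k\}/\max(p,q)$, so $\delta(\Phi_{k+1})\le d_{k+1}$.

When $\rho+\lambda_0+\lambda_1<1$, the affine map defining $d_k$ has the fixed point $\lambda_{\max}/(1-\rho-\lambda_{\min})<1$. The truncation at one is then never active, and $d_{K+1}$ is the right side of (18).

*Lower bound.* Suppose that the hazards equal $\lambda_a$ and that $\rho\le1-\lambda_{\max}$.

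If $\lambda_1\ge\lambda_0$, we claim that $\Phi_k(0)\ge d_k$. This holds for $k=0$. If it holds for $k$, taking $t=0$ and $c=\lambda_1$ in (12) gives $\mathcal M\Phi_k(\lambda_1)\ge\rho d_k+\lambda_1$. Then (22) gives the claim for $k+1$.

If $\lambda_0>\lambda_1$, we claim that $\Phi_k(1-d_k)=1$. Again this holds for $k=0$. If it holds for $k$, taking $t=1-d_k$ and $c=1-\rho-\lambda_0$ gives $\mathcal M\Phi_k(q-\rho d_k)\ge q$. By (22), $\Phi_{k+1}(x)=1$ whenever $p(1-x)\le\lambda_0+\rho d_k$. This includes $x=1-d_{k+1}$.

In both cases $\delta(\Phi_k)=d_k$. The hypothesis of (i) implies $\rho\le1-\lambda_{\max}$, and with constant hazards $F_h$ is the same for all $h$. Let $Y$ be binary, with $P_h(Y=1)$ a maximizer of $F_h(x)-x$. Then $\nu^+-\nu_g=d_{K+1}$, and $\nu^+$ is attained by Theorem 1. This proves (i).

For (ii), replace $\rho$ by $\rho'=\min(\rho,1-\lambda_{\max})$. This can only shrink the set of admissible models. Since $\lambda_{\min}>0$, we still have $\rho'+\lambda_0+\lambda_1>1$. The affine function
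$$
d\mapsto\frac{\rho'd+\lambda_{\max}}{1-\lambda_{\min}}-d
$$
is positive at $0$ and at $1$, so it is bounded away from zero on $[0,1]$. Therefore $d_k=1$ for all large $k$. The lower bound, applied with $\rho'$, gives $F_h(0)=1$ and hence $F_h\equiv1$ for all large $K$. By (17), the identified set is $[0,1]$ under $\rho'$, and so also under $\rho$. ∎
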